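# Exact Topology Identification of Directed Signed Networks via Self-Tuned Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to identify an unknown directed signed network, coupled through a repelling Laplacian, while synchronizing it. All $N$ agents are actuated and measured. For adaptive protocols whose excitation is driven by measurable errors, the known guarantee is semiglobal practical stability. We give a protocol of this type under which, for constant weights and no disturbance, the estimation error, the synchronization error and the excitation all vanish exponentially, globally and uniformly. The gain threshold, the rate and the overshoot constant depend only on $N$. The protocol is singular at zero excitation amplitude, and we show that no locally Lipschitz protocol has the same stability property. We also treat drifting weights and bounded disturbances. In particular, random sign changes of the excitation give input-to-state stability in mean square, provided the disturbance depends only on past signs.

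## I. INTRODUCTION

The collective behavior of a network is determined by who influences whom, how strongly, and with which sign. When these interactions are unknown, one would like to learn them while steering the agents to agreement. The two goals conflict, because a synchronized network reveals nothing about its weights. Antagonistic interactions add a second difficulty, since the uncontrolled network may then be unstable.

Adaptive methods identify the weights by making the network track a rich reference [1], [2]. To obtain synchronization as well, the reference can be excited through the tracking error. This was done for cooperative directed graphs in [3], for undirected signed graphs in [4], and for directed signed graphs with no bound on the weights in [5]. The last work is the closest to ours, and we adopt its model, regressor and control structure. Its Theorem 1 gives exact convergence, with an excitation that depends on the unknown estimation error. Its Theorem 2 uses only measurable errors and, like [3], [4], concludes uniform *semiglobal practical* asymptotic stability. For time-varying weights, [6] gives ultimate bounds that depend on the size of the weights.

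Exact recovery is possible from accumulated data. In [7] the excitation is removed after a finite-time identification stage, and in [8] the data integrals are reset at known switching times. Dead-beat least squares is combined with regulation in [9], under a parameter-observability condition. In general adaptive control, the error-driven excitation laws of [10], [11] react to parameter changes but keep a positive minimum amplitude. The recent law of [12] lets the amplitude vanish, for stable plants, by tying it to a non-increasing covariance, so the excitation cannot restart. We know of no earlier result in which the excitation vanishes and convergence is exact and uniform over all plant and controller states.

This paper proves such a result and makes three contributions.

1. In the setting of [5, Theorem 2], a new protocol replaces semiglobal practical stability by global, exact, exponential convergence (Theorem 1). It uses only measurable signals, and its constants do not depend on the network. No excitation property of the closed loop is assumed. One gain must exceed a threshold of order $N^6$.
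2. We prove two limitations (Proposition 3). Locally Lipschitz protocols cannot achieve this stability property. Under disturbances of size $\bar d$, every deterministic protocol has a product of ultimate synchronization and identification bounds of at least $\bar d$.
3. We prove robustness to drift and disturbances (Theorem 2). With a minimum amplitude and $\bar d\le1$, the protocol attains the product bound up to a factor depending on $N$. With random signs it needs neither a minimum amplitude nor knowledge of $\bar d$, as long as the disturbance depends only on past signs.

Several ingredients have precedents. Error-driven amplitudes appear in [10], [11]. Square-root dither amplitudes, and vanishing dithers with growing demodulation gains, are used in extremum seeking [13], [14]. The variable $z$ in the proof of Proposition 2 is in the spirit of immersion and invariance [15]. Random probing against arbitrary noise is studied in [16].

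## II. PRELIMINARIES

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm. The letter $C$ denotes absolute constants, and $M$ denotes constants that depend only on $N\ge2$. Both may change from line to line. Solutions are absolutely continuous, and differential relations hold almost everywhere.

### A. Signed graphs

Let $a_{ij}\in\mathbb R$, $i\ne j$, be the weight of the edge from $j$ to $i$, with $a_{ij}=0$ if the edge is absent. The repelling Laplacian acts by $(Lx)_i=\sum_{j\ne i}a_{ij}(x_i-x_j)$. As in [5], stack the vectors $w_i=\operatorname{col}(a_{ij})_{j\ne i}$ into $w\in\mathbb R^{N(N-1)}$. Set $x_{\Delta i}=\operatorname{col}(x_i-x_j)_{j\ne i}$ and $\Psi(x)=\operatorname{blkdiag}(x_{\Delta1}^\top,\dots,x_{\Delta N}^\top)$. Then

$$Lx=\Psi(x)w,\qquad |\Psi(x)|=\max_i|x_{\Delta i}|\le\sqrt N\,|x|.\tag{1}$$

The inequality holds because $|x_{\Delta i}|^2$ is the Laplacian quadratic form of a star, whose largest eigenvalue is $N$.

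### B. Excitation

Divide time into *windows* $I_n=[2n,2n+2]$, $n\ge0$. Given signs $s_n\in\{-1,1\}$, define

$$p_j(t)=\frac{s_n\sin(2\pi jt)}{2\sqrt N}\quad(t\in I_n,\ 1\le j\le N),\qquad \Phi(t)=\Psi(p(t)).\tag{2}$$

The signs matter only for Theorem 2(b); for the deterministic results one may take $s_n\equiv1$. The signal $p$ vanishes at the ends of each window, so it is Lipschitz. Moreover $|p|\le1$ and

$$|\Phi|\le1,\qquad|\dot\Phi|\le2\pi N,\qquad\int_t^{t+1}\Phi^\top\Phi\ge\frac1{8N}I.\tag{3}$$

Indeed, by orthogonality each diagonal block of the integral equals $(I+\mathbf 1\mathbf 1^\top)/(8N)$.

The first lemma is the classical contraction property of gradient flows [17], with explicit constants.

**Lemma 1.** *Let $\rho=(1-\frac1{16N})^{1/2}$, and let $\dot z=-\Phi^\top\Phi z+f$ on $[s,t]$. Then $|z(t)|\le|z(s)|+\int_s^t|f|$. If $t-s\ge1$, then $|z(t)|\le\rho|z(s)|+\int_s^t|f|$.*

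*Proof.* By variation of constants it suffices to treat $f=0$, in which case $|z|$ is non-increasing. Put $J=(\int_s^{s+1}|\Phi z|^2)^{1/2}$. Then $|z(s+1)|^2=|z(s)|^2-2J^2$, and $|z-z(s)|\le J$ on $[s,s+1]$. The triangle inequality in $L^2$ and (3) give $|z(s)|/\sqrt{8N}\le2J$, which proves the claim. ∎

The second lemma will show that the excitation recovers within one time unit, however small it has become. Its conclusion involves no lower bound on $\Sigma$.

**Lemma 2.** *Let $\Sigma>0$ and $F$ be absolutely continuous on $[0,1]$. Let $R>0$, and let $g\ge0$ and $0\le h\le R$ be integrable. If*

$$|F|\le\Sigma(\dot\Sigma+\Sigma),\qquad\dot F\ge\Sigma(h-g),$$

*then $\int_0^1h\le\int_0^1g+16\sqrt{R\max\Sigma}$.*

*Proof.* Define

$$Z=\frac F{\sqrt{R\Sigma^3}},\qquad H=\sqrt{R\Sigma}\,\arctan Z,\qquad m=\sqrt{R/\Sigma}\,(\dot\Sigma+2\Sigma).$$

The first hypothesis gives $R|Z|\le m$. It also gives $\dot\Sigma\ge-\Sigma$, hence $\sqrt{R/\Sigma}\,|\dot\Sigma|\le m$. Since $h/(1+Z^2)\ge h-R|Z|/2$,

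$$\dot H=\frac{\dot F/\Sigma}{1+Z^2}+\sqrt{\frac R\Sigma}\,\dot\Sigma\left(\frac{\arctan Z}2-\frac{3Z}{2(1+Z^2)}\right)\ge h-g-3m.$$

Now integrate, using $\int_0^1m\le4\sqrt{R\max\Sigma}$ and $|H|\le\frac\pi2\sqrt{R\max\Sigma}$. ∎

## III. MODEL AND PROBLEM FORMULATION

The network is

$$\dot x=-L(t)x+u+d(t),\qquad x\in\mathbb R^N,\tag{4}$$

where $x$ is measured, $u$ is the control, $d$ is a disturbance, and $L(t)$ is the repelling Laplacian with weights $w(t)$.

**Assumption 1.** *The function $w$ is Lipschitz with $|\dot w|\le\nu$, and $d$ is measurable with $|d|\le\bar d$.*

The model of [5] is the case $\nu=\bar d=0$, which we call *nominal*. We assume nothing about the size or signs of the weights, the connectivity of the graph, or the spectrum of $L$.

We seek a control $u$ and an estimate $\hat w$ such that, in the nominal case, $x_i-x_j\to0$ and $\tilde w:=w-\hat w\to0$. The convergence should be uniform in the initial time and in the state of the controller. This matters when the topology changes after the network has almost synchronized: the controller must then identify the new weights without being reset.

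## IV. MAIN RESULTS

We first introduce the protocol and bound its solutions over short intervals. We then show that the estimation error contracts over one window, and iterate this estimate. Limitations and robustness come last.

The auxiliary network is $\hat x=\sigma p(t)$, with a scalar amplitude $\sigma$. With $\tilde x=x-\hat x$, the protocol is

$$\begin{aligned}u&=-c\tilde x+\dot{\hat x}+\Psi(\hat x)\hat w,&\qquad\dot{\hat w}&=-\frac c{\sigma^2}\Psi(\hat x)^\top\tilde x,\\ \dot\sigma&=-(\sigma-\sigma_*)+\frac{c|\tilde x|}\sigma,&c&=k(1+|\hat w|+\sigma^2).\end{aligned}\tag{5}$$

Here $k>0$ is a gain and $\sigma_*\ge0$ is an optional floor. An initial condition at $t_0\ge0$ is *admissible* if $\sigma_0:=\sigma(t_0)$ satisfies $\sigma_0>0$ and $\sigma_0\ge\sigma_*$. The values $x(t_0)$ and $\hat w(t_0)$ are arbitrary.

The term $\dot{\hat x}=\dot\sigma p+\sigma\dot p$ is computed from (5), so no measurement is differentiated. Once $p$ and $\sigma_0$ are agreed upon, agent $i$ needs only $x_i$, $\hat w_i$, and the two network-wide scalars $|\tilde x|$ and $|\hat w|$.

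The design rests on the following informal balance. For large $c$ one expects $c\tilde x\approx-\sigma\Phi\tilde w$. The measurable quantity $c|\tilde x|/\sigma$ is then close to $|\Phi\tilde w|$, so $\sigma$ follows the size of the unknown estimation error.

Put $\eta=\tilde x/\sigma$ and $r=c|\eta|$. The closed loop is

$$\begin{aligned}\dot{\tilde x}&=-(cI+L)\tilde x-\sigma\Phi\tilde w+d,\\ \dot{\tilde w}&=c\,\Phi^\top\eta+\dot w,\\ \dot\sigma&=-(\sigma-\sigma_*)+r.\end{aligned}\tag{6}$$

Its right-hand side is locally Lipschitz in the state on $\{\sigma>0\}$. Along admissible solutions $\sigma\ge\sigma_*$, and

$$r-\sigma\le\dot\sigma\le r,\qquad\sigma(t)\ge e^{-(t-s)}\sigma(s)\ \ (t\ge s),\qquad|\dot{\tilde w}|\le r+\nu.\tag{7}$$

To treat all cases together, fix $\delta\ge0$ with $\bar d\le\delta(\delta+\sigma_*)$. Write

$$D=\nu+\delta,\qquad\varepsilon=N/k,\qquad W=|\tilde w|,\qquad G=(1+\sqrt N|\eta|)W.$$

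In the nominal case we take $\delta=D=0$. We measure the tracking error by the root $X\ge0$ of

$$X(X+\sigma)=|\tilde x|+\bar d.\tag{8}$$

The left side increases with $X$, and $\bar d\le\delta(\delta+\sigma)$. Therefore

$$X\le|\eta|+\delta,\qquad X\le|\tilde x|^{1/2}+\delta,\qquad|\tilde x|^{1/2}\le X+\sigma.\tag{9}$$

**Proposition 1.** *Let Assumption 1 hold and $k\ge8N$. Every admissible solution of (6) exists for all $t\ge t_0$. For $s\ge t_0$, $J=[s,s+2]$ and $R=W(s)+X(s)+D$,*

$$\int_J|\eta|\le3/k,\tag{10}$$

$$\max_J(W+X)+\int_J(r+G)\le CR,\tag{11}$$

$$\int_J(N|\eta|+|L\eta|)\le C\varepsilon R,\tag{12}$$

$$X(t)\le e^{-k(t-s)/4}X(s)+D+C\varepsilon R\qquad(t\in J).\tag{13}$$

*Proof.* We first work on the part of $J$ where the solution exists. By (7) and $c\ge k(1+\sigma^2)$,

$$\frac d{dt}\arctan\sigma\ge\frac{r-\sigma}{1+\sigma^2}\ge k|\eta|-\frac12.$$

Thus $k\int_J|\eta|\le\pi/2+1$, which gives (10).

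By (1), $|w|\le|\hat w|+W$ and $c\ge k(1+|\hat w|)$,

$$N|\eta|\le\varepsilon r,\qquad|L\eta|\le\varepsilon r+\sqrt N|\eta|W.\tag{14}$$

Since $\varepsilon\le1/8$, it follows from (6) that

$$\frac d{dt}|\tilde x|\le\sigma(G-r/2)+\bar d.\tag{15}$$

Differentiating (8) and using $\dot\sigma\ge r-\sigma$ gives

$$(2X+\sigma)\dot X\le-\frac r2(2X+\sigma)+\sigma G+X\sigma+\bar d.$$

By (8), $X\sigma+\bar d\le2X(2X+\sigma)$. By (9), $2X\le2r/k+2\delta\le r/4+2\delta$. Hence

$$\dot X\le-r/4+G+2\delta.\tag{16}$$

For $U=W+8X$, inequalities (7) and (16) yield

$$\dot U+r\le8(1+\sqrt N|\eta|)U+16D.$$

By (10), $\int_J(1+\sqrt N|\eta|)\le3$. Gronwall's inequality gives $U\le CR$, and integration then gives (11).

Consequently $\tilde w$, $\sigma\le\sigma(s)+\int_Jr$ and $|\tilde x|\le X(X+\sigma)$ stay bounded, while $\sigma$ stays away from zero by (7). The solution therefore extends over $J$, and so over $[t_0,\infty)$.

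Estimate (12) follows from (10), (11) and (14). Finally, insert $r\ge k(X-\delta)$ into (16) and apply variation of constants to $X-\delta$. The forcing $G+2\delta$ contributes at most $CR(4/k+3\sqrt N/k)\le C\varepsilon R$. This proves (13). ∎

Estimate (10) does not depend on the network or on the initial condition. It says that $x/\sigma=p+\eta$ is always close to $p$ on average. As a first consequence, finite-time identification in the sense of [7] is available from every unit interval.

**Corollary 1.** *In the nominal case, let $k\ge48N^{3/2}$. For every admissible solution and every $t\ge t_0$, the matrix $Q=\int_t^{t+1}\sigma^{-1}\Phi^\top\Psi(x)$ is invertible, $|Q^{-1}|\le16N$, and*

$$w=Q^{-1}\int_t^{t+1}\sigma^{-1}\Phi^\top(u-\dot x).$$

*Proof.* We have $Q=\int\Phi^\top\Phi+\int\Phi^\top\Psi(\eta)$. By (1) and (10), the second term has norm at most $3\sqrt N/k\le1/(16N)$. Then (3) gives $v^\top Qv\ge|v|^2/(16N)$ for all $v$. The formula follows from $\Psi(x)w=u-\dot x$. ∎

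An integration by parts removes $\dot x$ from this formula. The protocol itself does not use the formula and stores no data. The next result shows that its own estimate contracts.

**Proposition 2.** *Let the hypotheses of Proposition 1 hold, and let $2n\ge t_0$ and $0<\theta\le1$. Write $W_n=W(2n)$, $X_n=X(2n)$ and $R_n=W_n+X_n+D$. Then*

$$W_{n+1}\le\rho_nW_n+C\sqrt\theta\,R_n+C\theta^{-2}(X_n+D+\varepsilon R_n)\tag{17}$$

*holds with $\rho_n=1$. Furthermore:*

*(i) If $\bar d\le\delta\sigma_*$, then (17) holds with $\rho_n=\rho$.*

*(ii) Fix the state at time $2n$ and the functions $w,d$ on $I_n$. Then (17) holds with $\rho_n=\rho$ for at least one of the two values of $s_n$.*

*Proof.* Shift $I_n$ to $[0,2]$, and put $R=R_n$ and $B=X_n+D+\varepsilon R$. By (11) we may assume $R>0$. Let $\tau$ be the first time in $[0,2]$ at which $\sigma\ge\theta R$, with $\tau=2$ if there is none.

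*Step 1: before $\tau$, the estimate barely moves.* By (7),

$$\int_0^\tau r\le3\theta R,\qquad|\tilde w(t)-\tilde w(0)|\le3\theta R+2D\quad(0\le t\le\tau).\tag{18}$$

If $\tau=2$, this proves (17) with $\rho_n=1$.

*Step 2: after $\tau$, the estimate follows a gradient flow.* Let $\tau<2$. On $[\tau,2]$ we have $\sigma\ge e^{-2}\theta R$ by (7), $X\le CR$ by (11), and $X\le CB$ by (13). Therefore

$$|\eta|\le X\Big(1+\frac X\sigma\Big)\le\frac{CB}\theta,\qquad\frac{|d|}\sigma\le\delta\Big(1+\frac\delta\sigma\Big)\le\frac{CB}\theta,$$

$$\int_\tau^2\frac{|\dot\sigma|}\sigma\le2+\int_\tau^2\frac r\sigma\le\frac C\theta.$$

Set $z=\tilde w+\Phi^\top\eta$. The terms containing $c$ cancel in $\dot z$, leaving $\dot z=-\Phi^\top\Phi z+f$ with

$$f=(\Phi^\top\Phi\Phi^\top+\dot\Phi^\top)\eta+\dot w+\Phi^\top\Big(\frac d\sigma-L\eta-\frac{\dot\sigma}\sigma\eta\Big).$$

The bounds above, together with (3) and (12), give $\int_\tau^2|f|\le CB/\theta^2$ and $|z-\tilde w|\le CB/\theta$. Lemma 1 and (18) now prove (17) with $\rho_n=1$. If $\tau\le1$, they prove it with $\rho_n=\rho$.

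*Step 3: if $\tau>1$, the error was already small.* Two situations remain: case (i) with $\tau>1$, and case (ii) with $\tau>1$ for both signs. We show that in each of them

$$W_n/(8N)\le C(\sqrt\theta R+B).\tag{19}$$

Since $1-\rho\le1/(16N)$, this allows us to replace $\rho_n=1$ by $\rho_n=\rho$ in (17), after enlarging $C$.

Assume $W_n>0$, and define on $[0,1]$

$$y=\Phi\tilde w(0)/W_n,\qquad h=W_n|y|^2,\qquad F=-y^\top\tilde x.$$

By (3), $|y|\le1$, $0\le h\le R$ and $\int_0^1h\ge W_n/(8N)$. By (6) and (7),

$$|F|\le\sigma r\le\sigma(\dot\sigma+\sigma),\qquad\dot F\ge\sigma(h-g)-y^\top d,\tag{20}$$

where $g=2\pi N|\eta|+r+|L\eta|+|\tilde w-\tilde w(0)|$. By (12) and (18), $\int_0^1g\le C(\theta R+B)$.

In case (i) we have $|d|\le\delta\sigma$. Apply Lemma 2 with $\Sigma=\sigma\le\theta R$ and with $g+\delta$ in place of $g$. This gives (19).

In case (ii), use subscripts $\pm$ for the solutions with $s_n=\pm1$. They share $h$ and $d$, while $y_-=-y_+$. The disturbance therefore cancels when the two copies of (20) are added. With $\Sigma=\sigma_++\sigma_-\le2\theta R$, we obtain

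$$|F_++F_-|\le\Sigma(\dot\Sigma+\Sigma),\qquad\dot F_++\dot F_-\ge\Sigma(h-g_+-g_-).$$

Lemma 2 again gives (19). ∎

We can now prove the main result. Set

$$\mu=\frac1{256N},\qquad E_0=|\tilde w(t_0)|+|\tilde x(t_0)|^{1/2}.$$

**Theorem 1.** *There are an absolute constant $K$ and a constant $M$, depending only on $N$, with the following property. Consider the nominal network (4) under the protocol (5), with $\sigma_*=0$, $k\ge KN^6$ and any signs. For every $w$, every admissible initial condition and all $t\ge t_0$,*

$$\begin{aligned}|\tilde w(t)|&\le ME_0\,e^{-\mu(t-t_0)},\\ \sigma(t)&\le M(E_0+\sigma_0)\,e^{-\mu(t-t_0)},\\ |\tilde x(t)|&\le ME_0(E_0+\sigma_0)\,e^{-2\mu(t-t_0)}.\end{aligned}\tag{21}$$

*In particular, $(\tilde x,\tilde w)=(0,0)$ is uniformly globally asymptotically stable, uniformly for $\sigma_0$ in bounded subsets of $(0,\infty)$. Moreover, $x$, $u$, $\tilde x/\sigma$ and $\dot{\hat w}$ tend to zero exponentially, and $c\to k(1+|w|)$.*

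*Proof.* For later use we allow any $\nu$ and any $\bar d\le\delta\sigma_*$, and specialize at the end. Let $a=1/(64N)$, so that $\rho\le1-a$. Proposition 2(i) and (13), with $e^{-k/2}\le\varepsilon$, provide an absolute constant $C_0\ge1$ such that

$$\begin{aligned}W_{n+1}&\le(1-a)W_n+C_0\sqrt\theta R_n+C_0\theta^{-2}(X_n+D+\varepsilon R_n),\\X_{n+1}&\le D+C_0\varepsilon R_n.\end{aligned}\tag{22}$$

Choose

$$\theta=\Big(\frac a{4C_0}\Big)^2,\qquad A=2C_0\theta^{-2},\qquad\varepsilon\le\frac a{8AC_0}.$$

The last condition reads $k\ge KN^6$ with $K$ absolute, and it implies $k\ge8N$. Let $V_n=W_n+AX_n$. Since $R_n\le V_n+D$,

$$V_{n+1}\le(1-a)W_n+\frac A2X_n+\frac a2(V_n+D)+\frac{3A}2D\le\Big(1-\frac a2\Big)V_n+2AD.$$

Iterate from the first $n$ with $2n\ge t_0$. Use (9) and (11) on the initial segment, and (11) between window endpoints. Since $\mu=a/4$, we obtain

$$W(t)+X(t)+\int_t^{t+2}(r+G)\le M\Gamma(t),\qquad\Gamma(t):=E_0e^{-\mu(t-t_0)}+D.\tag{23}$$

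Splitting $[t_0,t]$ into intervals of length at most two then gives $\int_{t_0}^te^{-(t-s)}(r+G)\,ds\le M\Gamma(t)$. The equation for $\sigma$ yields

$$\sigma(t)\le\sigma_*+e^{-(t-t_0)}\sigma_0+M\Gamma(t).\tag{24}$$

Next, (7) and (15) give

$$\frac d{dt}|\eta|\le G-\frac r2+|\eta|+\frac{\bar d-r|\eta|}\sigma.$$

Where $|\eta|\ge\delta$ we have $\bar d\le r|\eta|+\sigma|\eta|$, so the right side is at most $G-|\eta|$. Hence

$$|\eta(t)|\le e^{-(t-t_0)}|\eta(t_0)|+M\Gamma(t).\tag{25}$$

Now set $D=\sigma_*=0$. Then (21) follows from (8), (23) and (24). The remaining assertions follow from (5), (25), $x=\sigma p+\tilde x$ and $\dot{\hat w}=-c\Phi^\top\eta$. ∎

The bounds (21) do not deteriorate as $\sigma_0\to0$. If the weights jump at an unknown time, Theorem 1 therefore applies afresh from that time, however long the network has been nearly synchronized.

The rate can also be prescribed. In the time variable $\omega t$, the network has weights $w/\omega$ and input $u/\omega$. Since $k$ does not depend on the weights, running (5) in that variable gives the rate $\omega\mu$ for any $\omega>0$.

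Two questions remain: whether the singularity at $\sigma=0$ can be avoided, and what is achievable under disturbances.

**Proposition 3.** *Consider (4) with constant weights and a protocol that does not depend on $w$.*

*(i) Let $d=0$. Suppose $u$, $\dot{\hat w}$ and $\dot\zeta$ are functions of $(t,x,\hat w,\zeta)$, with $\zeta\in\mathbb R^m$, that are piecewise continuous in $t$ and locally Lipschitz in the other variables. Let $\mathcal Z\subset\mathbb R^m$ have $0$ in its closure, and put $\xi=(x,\tilde w,\zeta)$. Then at most one $w$ admits a bound $|\xi(t)|\le\beta(|\xi(0)|,t)$, $\beta\in\mathcal{KL}$, for all initial states with $\zeta(0)\in\mathcal Z$.*

*(ii) Let $\bar d>0$. Suppose a deterministic causal protocol guarantees $\limsup|x_1-x_2|\le b_x<\infty$ and $\limsup|\tilde w|\le b_w<\infty$ for every $w$ and every bounded $d$ with $\limsup|d|\le\bar d$. Then $b_xb_w\ge\bar d$.*

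*Proof.* (i) By continuous dependence on initial data, such a bound extends to $\zeta(0)=0$. If it holds for $w$, the solution starting at $(x,\hat w,\zeta)=(0,w,0)$ is constant. Since $x\equiv0$, this is also a solution for any $w'\ne w$. Its estimation error then stays equal to $w'-w$, so no such bound holds for $w'$.

(ii) Run the protocol on some $w$ with $d=0$, and take $\lambda>0$ with $\lambda b_x\le\bar d$. Let $w^\pm$ be obtained by replacing $a_{12}$ with $a_{12}\pm\lambda$. The same signals $(x,u,\hat w)$ arise from $w^\pm$ under the disturbance whose only nonzero component is $d_1=\pm\lambda(x_1-x_2)$. This disturbance satisfies $\limsup|d|\le\bar d$. Hence $2\lambda=|w^+-w^-|\le2b_w$. This rules out $b_x=0$, and the choice $\lambda=\bar d/b_x$ proves the claim. ∎

Theorem 1 gives the bound in (i) for every $w$, with $\zeta=\sigma$ and $\mathcal Z=(0,\infty)$. Some failure of the Lipschitz property is therefore unavoidable. Part (ii) shows that a robust protocol must either give up exact synchronization or use randomness. The next theorem covers both options. Let

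$$S=|\tilde w|+|\tilde x|^{1/2}+\sigma,\qquad\text{so that}\qquad|x|\le S+S^2.$$

**Theorem 2.** *Let Assumption 1 hold, let $k\ge KN^6$, and consider (6) with a deterministic admissible initial condition. The following hold for all $t\ge t_0$, with $M$ depending only on $N$.*

*(a) Suppose either $\sigma_*>0$ and $D=\nu+\bar d/\sigma_*$, or $\sigma_*=\bar d=0$ and $D=\nu$. Then, for any signs,*

$$|\tilde w(t)|\le M\big(E_0e^{-\mu(t-t_0)}+D\big),\qquad S(t)\le M\big(S(t_0)e^{-\mu(t-t_0)}+D+\sigma_*\big).$$

*(b) Let $\sigma_*=0$ and let the signs be independent and uniform. Suppose $w(\cdot)$ is deterministic and the restriction of $d$ to $I_n$ depends only on $s_0,\dots,s_{n-1}$. Then*

$$\big(\mathbb E\,S(t)^2\big)^{1/2}\le M\big(S(t_0)e^{-\mu(t-t_0)}+\nu+\sqrt{\bar d}\,\big).\tag{26}$$

*Proof.* (a) Take $\delta=\bar d/\sigma_*$ in the first case and $\delta=0$ in the second. The claims follow from (9), (23) and (24).

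(b) Take $\delta=\sqrt{\bar d}$, and write $\|\cdot\|$ for the root mean square. Up to any finite time only finitely many signs are involved, so all moments are finite. Given $s_0,\dots,s_{n-1}$, both the state at time $2n$ and the functions $w,d$ on $I_n$ are fixed. By Proposition 2(ii), inequality (17) holds with a random $\rho_n\in\{\rho,1\}$ that equals $\rho$ with conditional probability at least $1/2$. Thus

$$\|\rho_nW_n\|\le\sqrt{(1+\rho^2)/2}\;\|W_n\|\le(1-a)\|W_n\|.$$

By Minkowski's inequality, (22) holds with $\|W_n\|$, $\|X_n\|$, $\|R_n\|$ in place of $W_n$, $X_n$, $R_n$. The derivation of (23)–(25) from (22) uses only linear inequalities with nonnegative deterministic coefficients, each valid along every path. These three estimates therefore hold in root mean square. Together with (9), they give (26). ∎

In both parts, (25) also controls the quotient $\tilde x/\sigma$ that the protocol computes.

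Let $\nu=0$ and $0<\sqrt{\bar d}\le\sigma_*\le1$. Applying part (a) from a sufficiently late $t_0$ gives $b_x\le M\sigma_*$ and $b_w\le M\bar d/\sigma_*$. This matches Proposition 3(ii) up to a factor depending only on $N$.

The protocol in part (b) uses neither $\nu$ nor $\bar d$. When both vanish, Theorem 1 applies to every realization of its signs.

## V. ANALYTICAL EXAMPLES

The first example shows that the residual error in [5] belongs to the protocol and cannot be removed by a sharper analysis.

**Example 1.** The closed loop of [5] is

$$\dot{\hat x}=-\hat x+\phi,\qquad\dot{\tilde x}=-(c_1I+L)\tilde x-\Psi(\hat x)\tilde w,\qquad\dot{\tilde w}=\Psi(\hat x)^\top\tilde x,$$

with $\dot c_1=\gamma_c|\tilde x|^2$. The hyperbolic-tangent excitation used there satisfies $|\phi|\le b|\tilde x|$ for some $b>0$.

Take $c_1(0)>2+|L|$ and set $Y=|\tilde x|+|\hat x|/b$. As long as $W\le1/(2b\sqrt N)$, (1) gives $\dot Y\le-Y/2$ and $|\dot{\tilde w}|\le b\sqrt NY^2$. During that time $\tilde w$ travels a distance of at most $b\sqrt NY(0)^2$. Hence, on the open set of initial conditions

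$$b\sqrt N\,Y(0)^2<W(0)<\frac1{4b\sqrt N},$$

the restriction on $W$ is never violated, and $\tilde w$ converges to a nonzero limit. This happens for every network.

The second example shows that the square root in (26) cannot be improved.

**Example 2.** Let $\nu=0$. Suppose (26) holds with a non-decreasing function $\gamma(\bar d)$, $\gamma(0)=0$, in place of $\sqrt{\bar d}$. Fix an integer $m\ge1$ with $4Me^{-2\mu m}\le1$. Let $a_{12}=\lambda\in(0,1]$ be the only nonzero weight, let $d=0$, and start at $t_0=0$ from $x=0$, $\hat w=0$ and $\sigma_0\le\lambda$.

By (26), some choice of $s_0,\dots,s_{m-1}$ gives $W(2m)\le\lambda/2$, and so $|\hat w(2m)|\ge\lambda/2$. This choice has probability $2^{-m}$. Along it, (26) therefore gives $S\le2^{m/2+1}M\lambda$ on $[0,2m]$. Thus $|x_1-x_2|\le M_1\lambda$, with $M_1$ independent of $\lambda$ and $\sigma_0$.

Record $d_1=-\lambda(x_1-x_2)$ along this path, and extend it by zero. Apply this deterministic disturbance to the empty graph, with the same initial $x$, $\hat w$ and $\sigma_0$. With probability $2^{-m}$ the same signals appear, so

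$$2^{-m/2}\lambda/2\le M\big(\sigma_0+\gamma(M_1\lambda^2)\big).$$

Letting $\sigma_0\to0$ shows that $\gamma(\bar d)$ is at least a positive multiple of $\sqrt{\bar d}$ for small $\bar d$.

## VI. CONCLUSIONS

An excitation amplitude driven by the normalized tracking error identifies and synchronizes any fully actuated and measured directed signed network. In the nominal case the convergence is exact, global and exponential, with constants that depend only on the number of agents. The protocol tolerates drifting weights. It also tolerates disturbances, in the worst case with a floor, and in mean square with random signs when the disturbance depends only on past signs.

The threshold $KN^6$ is only sufficient; we have not evaluated $K$ or tested the protocol numerically. The protocol needs a common clock and two network-wide scalars. Measurement noise, input saturation and partial actuation are not treated.
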